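# A Sharp One-Quarter Threshold for Truth Discovery from Independent, Evolving Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truth discovery methods weight a source by its agreement with an aggregate that the source helped to form. We determine the cost of this feedback when three or more independent, unbiased Gaussian sources report on all objects. The benchmark is the oracle that knows every variance. The deciding quantity is the largest share of the total precision held by one source.

We analyze the DynaTD method of Li et al., without its smoothing term. Suppose that shares stay below $1/4$ by a margin, variances drift slowly, the prior is weak, and the method's memory holds logarithmically many objects. After a burn-in, its mean squared error is then at most $4/3+\varepsilon$ times the oracle's, with high probability. For arbitrary fixed variances, in the limit of many objects and a negligible prior, its worst long-run ratio is exactly $4$. In the same limit, once shares above $1/4$ are allowed, arbitrarily slow drift makes the worst ratio unbounded. No fixed nonincreasing function from a source's average squared residual to its weight improves these constants or the threshold.

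We also give a single-pass correction that removes the threshold. If the two best sources leave a constant share of the precision to the others, it tracks the oracle at the optimal rate in the drift, up to a logarithmic factor.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data mining

## 1. INTRODUCTION

A system that merges readings from several feeds seldom learns which readings were right, so it must judge the feeds from their own reports. Truth discovery [5] does this with a loop. It forms a weighted aggregate, measures each source's distance from that aggregate, and gives more weight to the closer sources.

Li et al. [1] adapted the loop to streams in which truths and source reliabilities both change. Their method, DynaTD, reads the data once and weights each source by the reciprocal of its accumulated squared residual. They argue that these weights converge to the true reliabilities. Their analysis treats the truths as known, whereas the running algorithm measures residuals against its own output. As we show, this changes the conclusion: its weights do not converge to the true ones unless all sources are equally reliable.

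Two questions therefore remain. First, how accurate is the loop when it really has no ground truth? Second, can it notice that a trusted source has become poor?

For independent, unbiased Gaussian sources, both answers depend on whether one source holds more than a quarter of the total precision. Table 1 gives the worst case over the number of sources and their variances.

**Table 1: Long-run mean squared error relative to the oracle.** Entries are for DynaTD without smoothing or prior, in the limit of many objects. In the last column, old data are discounted and the drift per step tends to zero.

| Cap on the largest precision share | Fixed variances | Slowly drifting variances |
|---|---|---|
| Approaching $1/4$ from below | $4/3$ | $4/3$ |
| Any cap above $1/4$ | $4$ | $\infty$ |

Our contributions are as follows.

- We prove the two upper bounds for fixed variances (Theorem 4.4).
- We prove a finite-sample tracking guarantee below the threshold, for arbitrary truths (Theorem 4.6). The required sample size is logarithmic in the number of sources and the horizon, and does not depend on the spread of the variances.
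- We show that every entry of Table 1 is a lower bound for every fixed nonincreasing weighting function (Theorem 4.7). The reciprocal rule is thus optimal in this class, and its failure under drift is shared by the whole class.
- We give a single-pass correction with a near-optimal tracking rate, provided that the two best sources do not hold almost all the precision (Theorem 4.8).

Section 2 explains the threshold on an example. Section 3 defines the model and the algorithms, and Section 4 proves the results. Sections 5 and 6 discuss related work and conclude.

## 2. OBSERVATIONS

The following calculation is motivation only. Take one expert and a very large crowd of identical weak sources. Let the expert hold a share $\pi$ of the precision and have weight $a$. If the crowd's mean has variance $\tau$, the expert's mean squared residual is $(1-a)^2\tau/\pi$. One round of reciprocal reweighting then changes the expert's odds $o=a/(1-a)$ by

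$$o\longmapsto \pi(1+o)^2 .$$

**Overweighting.** This map has a fixed point exactly when $\pi\le 1/4$. At $\pi=1/4$ the expert ends with half of the weight, and the error is $4/3$ times the oracle's.

**Takeover.** For $\pi>1/4$ the odds diverge. The output becomes a copy of the expert, whose error is $1/\pi$ times the oracle's. This can be arbitrarily close to $4$.

**Lock-in.** After a takeover the expert is compared with itself. Its residual stays small even if its quality later deteriorates.

Our main task is to prove that no other arrangement of sources does worse, and that no other weighting function does better.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** There are $S\ge3$ sources. At timestamp $t$, each reports a real value for each of $m_t\ge1$ objects. The truths are arbitrary. The errors are independent across sources, objects and timestamps. Those of source $s$ at time $t$ have law $N(0,v_{s,t})$, for unknown deterministic $v_{s,t}>0$.

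**Output.** A method chooses nonnegative weights $a_t$, summing to one, from the data before time $t$. It outputs the weighted mean of the claims about each current object.

For weights $a$ and variances $v$ we use the notation of Table 2, omitting $v$ when it is clear.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $V=(\sum_s 1/v_s)^{-1}$ | mean squared error of the oracle |
| $p_s=V/v_s$, $\ \bar p=\max_s p_s$ | precision shares (the oracle's weights) and their maximum |
| $z_s=a_sv_s$ | covariance between the errors of source $s$ and of the aggregate |
| $R(a;v)=\sum_s a_s^2v_s=\sum_s a_sz_s$ | mean squared error of the aggregate |
| $q_s(a;v)$ | mean squared residual of source $s$ |

Independence gives

$$q_s=(1-a_s)^2v_s+\sum_{j\ne s}a_j^2v_j=R+(1-2a_s)v_s=R+v_s-2z_s. \tag{1}$$

Also $q_s+q_j\ge (v_s+v_j)/2$ for $s\ne j$, because the difference of the two residuals has variance $v_s+v_j$.

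**Task Definition.** The aim is to keep the ratio $\rho_t=R(a_t;v_t)/V_t\ge1$ small, using one pass and no ground truth.

### 3.2 Residual Rules

Let $e_{s,t}$ be the average squared difference between the claims of source $s$ and the aggregates at time $t$. Fix a decay factor $\gamma\in[0,1]$, with $0^0=1$, and a prior constant $\beta\ge0$. Define

$$N_t=\sum_{u\le t}\gamma^{t-u}m_u,\qquad \omega_{t,u}=\frac{\gamma^{t-1-u}m_u}{N_{t-1}},\qquad x_{s,t}=\frac{\beta}{N_{t-1}}+\sum_{u<t}\omega_{t,u}e_{s,u}. \tag{2}$$

For $t\ge2$, the coefficients $\omega_{t,u}$ sum to one over $u<t$. We call $x_{s,t}$ the *score* of source $s$.

A *residual rule* is a fixed nonincreasing function $f:(0,\infty)\to(0,\infty)$. It starts with uniform weights and then uses $a_{s,t}\propto f(x_{s,t})$. *DynaTD* is the rule $f(x)=1/x$. This is Algorithm 1 of [1], with their update (8) or (12), after cancelling factors common to all sources. We do not use their optional smoothing term.

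The *population process* replaces $e_{s,t}$ by $q_s(a_t;v_t)$ and sets $m_t=1$. For continuous $f$, it is the limit at each fixed time of the random process with $m$ objects per timestamp and prior $m\beta$, as $m\to\infty$. For $\gamma=\beta=0$ it also describes the usual batch iteration on many objects.

**PROPOSITION 3.1.** *Run DynaTD with $\gamma=1$, constant $m_t$, and fixed variances that are not all equal. Then $a_t\to p$ has probability zero.*

PROOF. The differences $e_{s,t}-q_s(a_t)$ are martingale differences of bounded variance, so their averages tend to zero almost surely. If $a_t\to p$, it follows that $x_{s,t}\to q_s(p)=v_s-V$. The product $a_{s,t}x_{s,t}$ does not depend on $s$. Neither, then, does its limit $V(1-p_s)$, so all variances are equal. ∎

### 3.3 Proposed Correction

The correction measures residuals against a *reference aggregate* in which no source has weight above $1/3$. It then solves (1) for the variances and uses them for the output. Write $x_{(3)}$ for the third smallest coordinate of $x$.

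**Algorithm 1: Corrected update at timestamp $t$.**

*State:* a count $N$ and running averages $x_s,\ \overline{a_s},\ \overline{a_s^2}$, all initially zero.

1. Set reference weights $a_s\propto1/\max(x_s,x_{(3)})$. At $t=1$ use uniform weights.
2. For $t\ge2$ compute
$$d_s=\frac{\overline{a_s^2}}{1-2\overline{a_s}},\qquad \hat R=\frac{\sum_s d_sx_s}{1+\sum_s d_s},\qquad \hat v_s=\frac{x_s-\hat R}{1-2\overline{a_s}}.$$
3. Output the aggregate with weights proportional to $1/\hat v_s$. If $t=1$ or some $\hat v_s\le0$, use $a$ instead.
4. Compute $e_s$ against the aggregate with weights $a$, and set $N\leftarrow\gamma N+m_t$.
5. Move $x_s,\ \overline{a_s},\ \overline{a_s^2}$ a fraction $m_t/N$ of the way toward $e_s,\ a_s,\ a_s^2$, respectively.

The scores follow (2) with $\beta=0$. Like DynaTD, the algorithm stores $O(S)$ numbers and does constant work per claim.

## 4. THEORETICAL ANALYSIS

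We first find a region that the feedback loop cannot leave when $\bar p\le1/4$. We then treat fixed variances, drifting variances, arbitrary rules, and the correction.

We use the Kantorovich inequality in the following form. If $a_s\propto r_s/v_s$, with $r_s>0$ and $\max r_s/\min r_s\le k$, then

$$\frac RV=\frac{\sum_s p_sr_s^2}{(\sum_s p_sr_s)^2}\le\frac{(k+1)^2}{4k}. \tag{3}$$

### 4.1 An Invariant Region

Put $z_{\min}=\min_s z_s$ and $\lambda(a)=\max(R-2z_{\min},0)$. Call $a$ *balanced* for $v$ if

$$a_s\le\tfrac12\quad\text{and}\quad z_s-z_{\min}\le v_s/3\qquad\text{for all }s.$$

Weights that are all at most $1/3$ are balanced. This includes uniform weights and the reference weights of Algorithm 1.

**LEMMA 4.1.** *If $a$ is balanced, then $v_s/3+\lambda(a)\le q_s\le v_s+\lambda(a)$ for all $s$.*

PROOF. If $R\ge2z_{\min}$, then (1) gives $q_s=v_s-2(z_s-z_{\min})+\lambda(a)$, which proves both bounds. Otherwise $\lambda(a)=0$ and $q_s\le v_s$. Moreover $R\ge a_sz_s+(1-a_s)(z_s-v_s/3)$, so (1) gives $q_s\ge\frac23(1-a_s)v_s\ge v_s/3$. ∎

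**LEMMA 4.2.** *Let $x_s=b+\sum_u\omega_uq_s(a^u;v)$, where $b\ge0$, the $\omega_u$ are convex coefficients, and no coordinate of any $a^u$ exceeds $1/2$. Then*

$$\sum_s v_s/x_s^2\le2\sum_s1/x_s .$$

PROOF. Let $\|y\|^2=\sum_sp_sy_s^2$. For any weights,

$$\sum_sp_sz_s=V,\qquad \sum_sp_sz_s^2=VR. \tag{4}$$

Hence $\|q-v\|^2=\sum_sp_s(R-2z_s)^2=R^2$. Also $q_s(a^u)\ge R(a^u)$ by (1). The triangle inequality now gives

$$\|x-v\|\le b+\sum_u\omega_uR(a^u)\le\min_sx_s .$$

Thus $\sum_sp_s(v_s/x_s-1)^2\le1$. Expand the square and use $p_sv_s=V$. ∎

The next lemma closes the loop by passing from scores back to weights.

**LEMMA 4.3.** *Suppose that $K\ge1$, $\lambda\ge0$, and*

$$(v_s/3+\lambda)/K\le x_s\le v_s+\lambda\qquad\text{for all }s. \tag{5}$$

*Let $M=\sum_s1/x_s$ and $a_s=1/(Mx_s)$.*

1. *We have $R(a)\le\frac43KV+\frac34K\bar p\lambda$.*
2. *If $\bar p\le1/(6K-2)$, then $a$ is balanced.*
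3. *If $\bar p\le1/4$ and $\sum_sv_s/x_s^2\le2K'M$ with $K'\ge1$, then $\lambda(a)\le\lambda/2+2(K'-1)(V+\lambda/4)$.*

PROOF. Let $v_*=\min_sv_s=V/\bar p$. By (5),

$$\frac{v_*}{v_*+\lambda}\le\frac{v_s}{x_s}\le3K,\qquad M\ge\sum_j\frac1{v_j+\lambda}\ge\frac1{\bar p(v_*+\lambda)},\qquad z_{\min}\ge\frac{v_*}{M(v_*+\lambda)}. \tag{6}$$

*Part 1.* Apply (3) with $k=3K(1+\lambda/v_*)$. Since $k\ge3$, its right side is at most $(k+7/3)/4$, which gives the claim.

*Part 2.* For each $s$,

$$M-\frac1{x_s}\ge\frac{6K-2}{v_*+\lambda}-\frac1{v_s+\lambda}. \tag{7}$$

The right side is at least $3K/(v_s+\lambda)\ge1/x_s$. Hence $a_s\le1/2$.

By (6), the other condition holds if $3/x_s\le M+3v_*/(v_s(v_*+\lambda))$. By (5) and (7), it suffices to show

$$\frac{6K}{v_s+3\lambda}+\frac1{v_s+\lambda}\le\frac{6K-2+3v_*/v_s}{v_*+\lambda}.$$

The right side is a ratio of affine functions of $v_*\in(0,v_s]$, so it is monotone and we need only check the endpoints. At $v_*=v_s$ it equals $(6K+1)/(v_s+\lambda)$, which suffices. As $v_*\to0$ it tends to $(6K-2)/\lambda\ge(2K+1)/\lambda$, which also suffices. For $\lambda=0$ this limit is infinite.

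*Part 3.* We have $R=M^{-2}\sum_sv_s/x_s^2\le2K'/M$. By (6),

$$R-2z_{\min}\le\frac{2(K'-1)}M+\frac{2\lambda}{M(v_*+\lambda)}\le2(K'-1)(V+\bar p\lambda)+2\bar p\lambda .$$

Now use $\bar p\le1/4$. ∎

### 4.2 Fixed Variances

**THEOREM 4.4.** *Consider the population process of DynaTD with fixed variances, and with $\gamma=1$ or $\beta=0$.*

1. *Always, $\limsup_t\rho_t\le1/\bar p$.*
2. *If $\bar p>1/2$, the weight of the best source tends to one.*
3. *If $\bar p\le1/4$, write $\bar p=\alpha(1-\alpha)$ with $\alpha\le1/2$. Then $\limsup_t\rho_t\le1/(1-\alpha^2)\le4/3$.*

*In particular, $\limsup_t\rho_t\le4$ for every $S\ge3$ and all variances.*

PROOF. Let source 1 have the smallest variance.

*Step 1: the best source stays ahead.* If $a_1\ge a_j$ with $j\ne1$, then $a_j\le1/2$, and (1) gives $q_1\le q_j$. By induction, source 1 always has a smallest score and a largest weight. Since $q_1+q_j\ge v_1$, we get $x_{j,t}\ge v_1/2$ for $j\ne1$. All scores and all $q_s$ are at most $B=\beta+2\max_sv_s$.

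*Step 2: limit points.* Let $a(x)\propto1/x$ and $F(x)=q(a(x))-x$. Our assumption on $\gamma,\beta$ gives $x_{t+1}=x_t+g_tF(x_t)$ for $t\ge2$, where $g_t=1/N_t\in(0,1]$ and $\sum_tg_t=\infty$. Define

$$\Phi(x)=\min_a\sum_s\left(\log x_s+\frac{q_s(a)}{x_s}\right).$$

The minimum is attained at $a(x)$, because a weighted mean minimizes weighted squared distances. The derivative of $y\mapsto\log y+q/y$ is $(y-q)/y^2$. Integrating it along the update, with $a_t$ held fixed, gives

$$\Phi(x_{t+1})\le\Phi(x_t)-g_t|F(x_t)|^2/(2B^2).$$

Moreover $\Phi(x_t)=\log x_{1,t}+O(1)$, with a constant independent of $t$. For the lower bound, drop the terms $q_s/x_s$. For the upper bound, put all weight on source 1.

If $\Phi(x_t)\to-\infty$, then $x_{1,t}\to0$. The weight of source 1 tends to one and $\rho_t\to1/\bar p$. Call this a takeover.

Otherwise $x_t$ stays in a compact box of positive vectors, on which $F$ is Lipschitz, and $\sum_tg_t|F(x_t)|^2<\infty$. Successive values of $|F(x_t)|^2$ differ by $O(g_t|F(x_t)|^2)$, so they converge. The limit is zero because $\sum_tg_t=\infty$. Every limit point of the weights is therefore an *equilibrium*: its coordinates are positive, $a_1$ is largest, and $a_sq_s$ equals a constant $c$ independent of $s$.

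*Step 3: equilibria.* By (1), the condition $a_sq_s=c$ has the equivalent forms

$$(2z_s-R)(1-2a_s)=2c-R,\qquad (z_s-c)(1-2a_s)=a_s(2c-R),\qquad z_s-c=a_s(2z_s-R). \tag{8}$$

Since $S\ge3$, we have $a_j<1/2$ for $j\ne1$.

Suppose that $2c>R$. Then $a_1\ne1/2$ and

$$R=\sum_sa_s(2z_s-R)=(2c-R)\sum_s\frac{a_s}{1-2a_s}.$$

If $a_1>1/2$, the terms with $s\ne1$ total at most $(1-a_1)/(2a_1-1)$, so the last sum is negative. This is impossible. Hence $a_1<1/2$, and (8) gives $z_1=\max_sz_s\ge R$. Thus $V\le R<v_1/2$, and in particular $\bar p<1/2$.

Suppose that $2c\le R$. Then (8) gives $z_j\le c\le R/2$ for $j\ne1$. Since $R$ is an average of the $z_s$, again $R\le z_1\le v_1$. Put $A=a_1(1-a_1)$. Then

$$c=a_1\Big((1-a_1)^2v_1+\sum_{j\ne1}a_jz_j\Big)\le A(1-a_1)v_1+Ac,$$

and so

$$\frac1V-\frac1{v_1}=\sum_{j\ne1}\frac{a_j}{z_j}\ge\frac{1-a_1}c\ge\frac{1-A}{Av_1}.$$

This says that $\bar p\le A\le1/4$.

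Every equilibrium thus has $R\le v_1$, and none exists when $\bar p>1/2$. Parts 1 and 2 follow.

*Step 4: below the threshold.* Let $\bar p\le1/4$. If all earlier weights are balanced, Lemma 4.1 shows that $x_t$ satisfies (5) with $K=1$. Lemma 4.3(2) then makes $a_t$ balanced. By induction no weight ever exceeds $1/2$, so there is no takeover.

Consider a limiting equilibrium. Since $z_1\ge R$ and $a_1\le1/2$, (8) gives $2c\ge R$. It follows that $z_s\ge c\ge R/2$ for every $s$. (If $a_1=1/2$, use $z_1\ge R=2c$.) Hence $q_s\le v_s$, and

$$\frac{a_s}{1-a_s}=\frac{1/q_s}{\sum_{j\ne s}1/q_j}\le\frac{V}{q_s(1-p_s)} .$$

Cauchy–Schwarz applied to (1) gives $q_s\ge(1-a_s)^2V/(p_s(1-p_s))$. Combining the two bounds yields $a_s(1-a_s)\le p_s$. Thus $a_s\le\alpha$ and $z_s=a_sV/p_s\le V/(1-\alpha)$.

The last identity in (8) gives

$$V-c=\sum_sp_sa_s(2z_s-R)\le\bar pR .$$

Under the distribution $p$, the variable $z$ lies in $[c,V/(1-\alpha)]$. By (4), it has mean $V$ and variance $VR-V^2$. A variance is at most the product of the distances from the mean to the two endpoints. Therefore

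$$VR-V^2\le\bar pR\cdot\frac{\alpha V}{1-\alpha}=\alpha^2RV,$$

which proves part 3. ∎

The bound in part 3 is $1+O(\bar p^2)$. The loop therefore loses very little when precision is spread over many sources, despite Proposition 3.1.

### 4.3 Drifting Variances and Finite Samples

We return to the random process. Fix a horizon $T$ and a failure probability $\zeta\in(0,1)$, and put $L=\log(ST/\zeta)$. Assume that throughout the horizon

$$\left|\log\frac{v_{s,t+1}}{v_{s,t}}\right|\le\delta,\qquad N_t\ge N,\qquad \frac{m_t}{N_t}\ge g>0,\qquad \frac\delta g+\sqrt{\frac LN}+\frac{\beta}{NV_t}\le\eta. \tag{9}$$

Here $N$ bounds from below the number of objects in memory, and $1/g$ bounds the length of the memory. A constant batch size $m$ allows $N=m$ and $g=1-\gamma$. One object per timestamp is also covered, after a first batch of size $\lfloor1/(1-\gamma)\rfloor$.

Let $\rho_1$ be the ratio of the plain average at time 1, and set

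$$t_0=1+\frac4g\log\frac{\rho_1}\eta .$$

From now on, $C$ and the constants in $O(\cdot)$ are absolute.

We analyze both algorithms together. For DynaTD, put $U_t=V_t$. For Algorithm 1, let $a_t$ denote the reference weights, and let $U_t$ be the oracle error for the variances $\tilde v_{s,t}=\max(v_{s,t},v_{(3),t})$. In both cases $U_t\ge V_t$, and $\log U_t$ changes by at most $\delta$ per step. Define

$$R_t=R(a_t;v_t),\qquad \lambda_t=\lambda(a_t;v_t),\qquad \bar\lambda_t=\frac\beta{N_{t-1}}+\sum_{u<t}\omega_{t,u}\lambda_u,$$

$$x^\circ_{s,t}=\frac\beta{N_{t-1}}+\sum_{u<t}\omega_{t,u}q_s(a_u;v_u),\qquad x^*_{s,t}=\frac\beta{N_{t-1}}+\sum_{u<t}\omega_{t,u}q_s(a_u;v_t).$$

The score $x^\circ$ removes sampling noise. The score $x^*$ also replaces past variances by current ones.

**LEMMA 4.5.** *Assume (9) with $\eta\le1/C$, for a sufficiently large $C$. For DynaTD, assume also that $\bar p_t\le1/4-C\eta$ throughout. With probability at least $1-\zeta$, the following hold up to time $T$.*

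1. *Every $a_t$ is balanced for $v_t$. For $t\ge2$, a scalar multiple $(1+O(\eta))x_t$ satisfies (5) with $v=v_t$, $\lambda=\bar\lambda_t$ and $K=1+O(\eta)$, and*
$$R_t\le\tfrac43KU_t+\tfrac14K\bar\lambda_t. \tag{10}$$
2. *We have $R_t/U_t\le2+\eta e^{-g(t-t_0)/4}$.*
3. *For $t\ge t_0$, we have $x_{s,t}=(1+O(\eta))x^*_{s,t}$ for every $s$. Both $\bar\lambda_t$ and $\sum_u\omega_{t,u}R(a_u;v_t)$ are $O(U_t)$.*

PROOF. The total coefficient of timestamps $u\le t-k$ is at most $(1-g)^{k-1}$. The age $t-u$ is thus dominated by a geometric variable, and

$$\sum_{u<t}\omega_{t,u}e^{\theta(t-u)}\le\frac g{g-1+e^{-\theta}}\le\frac1{1-\theta/g}\qquad(0\le\theta<g). \tag{11}$$

By (11) and Jensen's inequality, $\sum_u\omega_{t,u}v_{s,u}$ lies between $(1-\eta)v_{s,t}$ and $v_{s,t}/(1-\eta)$. The same holds for $U$.

*Invariance.* Let $G_t$ be the event that $|x_{s,u}/x^\circ_{s,u}-1|\le C_0\eta$ for all $s$ and $2\le u\le t$. The constant $C_0$ is chosen below. This event depends only on data before time $t$. We prove part 1 up to time $t$ on $G_t$, by induction.

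The weights $a_1$ are balanced. If all weights before time $t$ are balanced, Lemma 4.1 gives

$$(1-\eta)(v_{s,t}/3+\bar\lambda_t)\le x^\circ_{s,t}\le(v_{s,t}+\bar\lambda_t)/(1-\eta).$$

Hence $x_t(1-\eta)/(1+C_0\eta)$ satisfies (5) with $K=1+O(\eta)$. For DynaTD, parts 1 and 2 of Lemma 4.3 give (10) and balance.

For Algorithm 1, balance is automatic. Both bounds in (5) increase with $v_s$, so the rescaled values $\max(x_s,x_{(3)})$ satisfy (5) for $\tilde v$. The largest share of $\tilde v$ is at most $1/3$, and $R(a;v)\le R(a;\tilde v)$. Lemma 4.3(1) again gives (10).

In both cases $q_s(a_u;v_u)\ge R_u\ge U_u/9$. For Algorithm 1, the second inequality follows from Cauchy–Schwarz, since at least a third of the weight lies outside the two best sources. Consequently, on $G_t$ with $t\ge2$,

$$v_{s,t}+U_t+\bar\lambda_t=O(x^\circ_{s,t}),\qquad q_s(a_t;v_t)\le v_{s,t}+R_t=O(x^\circ_{s,t}). \tag{12}$$

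The constants in (12) do not depend on $C_0$ once $C_0\eta$ is small.

*Concentration.* Fix $s$. Write $q_t=q_s(a_t;v_t)$, $b_t=N_tx^\circ_{s,t+1}$ and $D_t=x_{s,t+1}/x^\circ_{s,t+1}-1$, with $b_0=\beta$ and $D_0=0$. Put $\phi_t=1-\gamma b_{t-1}/b_t$ and $w_t=q_t/b_t$. Both are determined before time $t$. Since $b_t=\gamma b_{t-1}+(1-\gamma)\beta+m_tq_t$, we have $m_tw_t\le\phi_t\le1$. Furthermore,

$$D_t=(1-\phi_t)D_{t-1}+w_t(X_t-m_t),$$

where $X_t=m_te_{s,t}/q_t$ is conditionally $\chi^2_{m_t}$.

On $G_t$ we have $w_t\le C_1/N$ for an absolute $C_1$. If $m_t\ge N_t/2$, this follows from $w_t\le1/m_t$. Otherwise $b_t\ge\gamma N_{t-1}x^\circ_{s,t}\ge Nx^\circ_{s,t}/2$, and it follows from (12).

Recall that $\mathbb Ee^{\theta(\chi^2_m-m)}\le e^{2m\theta^2}$ for $|\theta|\le1/4$. Take $\mu=\pm\sqrt{NL}$, so that $|\mu|w_t\le C_1\eta\le1/4$. On $G_t$,

$$\mathbb E[e^{\mu D_t}\mid\text{past}]\le\exp\big((1-\phi_t)\mu D_{t-1}+2C_1L\phi_t\big)\le e^{\mu D_{t-1}}+e^{2C_1L}.$$

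The events $G_t$ decrease, so $\mathbb E[e^{\mu D_t}\mathbf 1_{G_t}]\le(t+1)e^{2C_1L}$. Choose $C_0=2C_1+3$. Markov's inequality and a union bound over $s$, $t$ and the sign of $\mu$ give

$$\Pr(G_T^c)\le2ST(T+1)e^{-3L}\le\zeta .$$

This proves part 1. We work on $G_T$ from here on.

*Burn-in.* Put $r_t=R_t/U_t$. For small $\eta$, (10) gives

$$r_t\le1.4+0.26\sum_{u<t}\omega_{t,u}e^{\delta(t-u)}r_u .$$

Also $r_1\le\rho_1=\eta e^{-g(1-t_0)/4}$. Part 2 follows by induction, using (11) with $\theta=\delta$ and $\theta=\delta+g/4$.

*Freezing the variances.* For $t\ge t_0$, part 2 and (11) give

$$\sum_u\omega_{t,u}e^{3\delta(t-u)}r_u=O(1),\qquad \sum_u\omega_{t,u}\big(e^{3\delta(t-u)}-1\big)(1+r_u)=O(\eta). \tag{13}$$

Both $\lambda_u$ and $R(a_u;v_t)$ are at most $e^{2\delta(t-u)}r_uU_t$. This gives the two $O(U_t)$ bounds. Since $q_s$ is linear in $v$ with nonnegative coefficients,

$$|q_s(a_u;v_u)-q_s(a_u;v_t)|\le\big(e^{\delta(t-u)}-1\big)q_s(a_u;v_t)\le\big(e^{3\delta(t-u)}-1\big)(1+r_u)(v_{s,t}+U_t).$$

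By (12) and (13), $|x^\circ_{s,t}-x^*_{s,t}|=O(\eta)x^\circ_{s,t}$. Together with $G_T$, this proves part 3. ∎

**THEOREM 4.6.** *There is an absolute constant $C$ with the following property. Assume (9) and $\bar p_t\le1/4-C\eta$ for all $t\le T$. Then, with probability at least $1-\zeta$, DynaTD satisfies*

$$\rho_t\le\tfrac43+C\eta\qquad\text{for all }2t_0\le t\le T.$$

*For the population process the bound holds surely, with $\sqrt{L/N}$ omitted from (9).*

PROOF. The assumption on $\bar p_t$ forces $\eta$ to be small. Work on the event of Lemma 4.5, and let $t\ge t_0$.

No earlier weight exceeds $1/2$, so Lemma 4.2 applies to $x_t^*$ and $v_t$. By Lemma 4.5(3), the rescaled $x_t$ meets the hypotheses of Lemma 4.3(3) with $K'=1+O(\eta)$. Thus $\ell_t=\lambda_t/V_t$ satisfies, for an absolute $C_2$,

$$\ell_t\le C_2\eta+\tfrac12\sum_{u<t}\omega_{t,u}e^{\delta(t-u)}\ell_u\qquad(t\ge t_0).$$

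We claim that $\ell_t\le3C_2\eta+3e^{-g(t-t_0)/4}$ for all $t$. For $t<t_0$, this follows from $\lambda_t\le R_t$ and Lemma 4.5(2). For later $t$ it follows by induction from (11).

For $t\ge2t_0$ we have $e^{-g(t-t_0)/4}\le\eta$. Another use of (11) gives $\bar\lambda_t=O(\eta)V_t$, and (10) completes the proof. In the population process $x=x^\circ$, so the concentration step is unnecessary. ∎

### 4.4 No Residual Rule Does Better

**THEOREM 4.7.** *Fix any residual rule $f$, any $\gamma\in[0,1]$ and any $\beta\ge0$, and consider the population process. Let $p_0>1/4$ and $\delta>0$. Over all numbers of sources, the supremum of $\liminf_t\rho_t$ is:*

1. *at least $4/3$ over fixed variances with $\bar p<1/4$;*
2. *at least $4$ over fixed variances with $\bar p\le p_0$;*
3. *infinite over variance sequences with $\bar p_t\le p_0$ whose logarithms change by at most $\delta$ per step.*

PROOF. Put $h(x)=xf(x)$.

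*Case A: $h(x)\to\infty$ as $x\to\infty$.* Take four sources of variance $1$ and $n$ sources of variance $nB$, where $B\ge1$. Then $\bar p<1/4$. By symmetry and $q_1+q_2\ge1$, the first four scores are at least $1/2$. The other scores are at most $\beta+2nB$. For $t\ge2$, the ratio of the two groups' total weights is therefore at most

$$\frac{4f(1/2)}{nf(\beta+2nB)},$$

which tends to zero as $n\to\infty$. For large $n$, the second group always has at least half the weight. Then $R\ge B/4$ and $V\le1/4$, so $\rho_t\ge B$. All three suprema are infinite.

*Case B: $\liminf_{x\to\infty}h(x)<\infty$.* For each $\varepsilon\in(0,1)$ and $Q>1$, there are arbitrarily large $y$ with

$$h(x)\ge(1-\varepsilon)h(y)\qquad\text{for all }x\in[y/Q,y]. \tag{14}$$

If the lower limit is positive, take a large $y$ at which $h$ is close to it. If it is zero, take $y\in[1,Y]$ with $(1-\varepsilon)h(y)\le\inf_{[1,Y]}h$. These points tend to infinity with $Y$, because $h$ is bounded away from zero on compact intervals.

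Let $\varepsilon$ be small and fix $n\ge\max(6,1/\varepsilon)$. Choose $y$ satisfying (14) with $Q=(n-1)/\varepsilon$, so large that $\tau=y/(n-1)$ satisfies $\beta\le\varepsilon^2\tau$. Take $n$ sources of variance $n\tau$ and one expert, source 1, of variance $\tau(1-\pi)/\pi$. The expert's share is $\pi$, and the other shares are below $1/n$. If the expert has weight $a$, then by symmetry

$$q_1=\frac{(1-a)^2\tau}\pi,\qquad q_j=(n-1)\tau+\frac{a^2\tau}\pi\ge y\quad(j\ne1),\qquad \rho=1+\frac{(a-\pi)^2}{\pi(1-\pi)}\ge\frac{a^2}\pi .$$

Put $\xi_t=\max(x_{1,t}/\tau,\varepsilon)$ and $\theta=(1-\varepsilon)^2$. For $\pi\ge1/4-\varepsilon$ we have $\xi_t\le5$, so $\xi_t\tau\in[y/Q,y]$. Monotonicity of $f$ and (14) give

$$\frac{a_{1,t}}{1-a_{1,t}}\ge\frac{f(\xi_t\tau)}{nf(y)}\ge\frac\theta{\xi_t}. \tag{15}$$

Thus $q_1(a_t)/\tau\le\psi(\xi_t)$, where $\psi(\xi)=\xi^2/(\pi(\xi+\theta)^2)$ is continuous and increasing. For each fixed $u$ we have $\omega_{t,u}\to0$. Hence $\xi^*=\limsup_t\xi_t$ satisfies

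$$\xi^*\le\max\big(\varepsilon,\ \varepsilon^2+\psi(\xi^*)\big). \tag{16}$$

*Part 1.* Take $\pi=1/4-\varepsilon$ and let $\varepsilon\to0$. By (16), every limit point $\xi$ of the values $\xi^*$ satisfies $\xi\le4\xi^2/(1+\xi)^2$. This forces $\xi\in\{0,1\}$. By (15), $\liminf_ta_{1,t}\ge1/2-o(1)$, and so $\liminf_t\rho_t\ge4/3-o(1)$.

*Part 2.* Fix $1/4<\pi<\min(p_0,1)$, and take $\varepsilon$ so small that $\varepsilon+1/(4\pi\theta)<1$. Since $\psi(\xi)\le\xi/(4\pi\theta)$, (16) forces $\xi^*=\varepsilon$. By (15), $\liminf_t\rho_t\ge(1-\varepsilon/\theta)^2/\pi$. Let $\varepsilon\to0$ and then $\pi\downarrow1/4$.

*Part 3.* Given $B\ge4$, start as in part 2, with $\varepsilon\le1/2$ small enough that also $B\varepsilon^2/\theta^2<\varepsilon/2$. Let

$$A_t=\frac1\tau\sum_u\omega_{t,u}q_1(a_u;v_u).$$

We have $\limsup_tA_t\le\psi(\varepsilon)<\varepsilon/2$. Wait until $A_t\le\varepsilon/2$. Then increase the expert's variance by a factor of at most $e^\delta$ per step until its share is $1/B$, and hold it there.

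Whenever $A_t\le\varepsilon/2$, we have $\xi_t=\varepsilon$. The other scores remain at least $y$, so (15) still gives $1-a_{1,t}\le\varepsilon/\theta$. It follows that $q_1/\tau\le B\varepsilon^2/\theta^2<\varepsilon/2$. Since $A_{t+1}$ is a convex combination of $A_t$ and $q_1/\tau$, we get $A_{t+1}\le\varepsilon/2$.

The expert therefore keeps its weight forever, and $\liminf_t\rho_t\ge B(1-\varepsilon/\theta)^2$. As $B$ was arbitrary, the supremum is infinite. ∎

Theorems 4.4, 4.6 and 4.7 together establish Table 1.

### 4.5 The Correction Removes the Threshold

**THEOREM 4.8.** *There are absolute constants $C,c>0$ for which the following hold.*

1. *Assume (9) with $\beta=0$. Suppose that the two largest shares always sum to at most $1-\kappa$, and that $\eta\le\kappa/C$. With probability at least $1-\zeta$, the output of Algorithm 1 satisfies*
$$\rho_t\le1+C\eta^2/\kappa^2\qquad\text{for all }2t_0\le t\le T.$$
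2. *Let $S=3$, $0<\delta\le1$, $m_u=m$ for $u\ge2$, and $t>1+(m\delta^2)^{-1/3}$. Consider any method that chooses its weights from earlier data, even one that is told all past truths. There is a variance sequence with drift at most $\delta$ and every share at least $1/7$ on which $\rho_t\ge1+c(\delta/m)^{2/3}$ with probability at least $1/4$.*

PROOF. *Part 1.* Work on the event of Lemma 4.5. Let

$$\bar R=\sum_u\omega_{t,u}R(a_u;v_t)=\sum_s\overline{a_s^2}\,v_{s,t}.$$

By (1), $x^*_{s,t}=(1-2\overline{a_s})v_{s,t}+\bar R$. Hence $\sum_sd_sx^*_{s,t}=(1+\sum_sd_s)\bar R$.

The $d_s$ are nonnegative, so Lemma 4.5(3) gives $\hat R=(1+O(\eta))\bar R$. Since $1-2\overline{a_s}\ge1/3$ and $\bar R=O(U_t)$,

$$|\hat v_s-v_{s,t}|=O(\eta)(v_{s,t}+U_t).$$

The assumption on the shares gives $U_t\le V_t/\kappa\le v_{s,t}/\kappa$. Thus $|\hat v_s/v_{s,t}-1|\le\varepsilon$ for all $s$, where $\varepsilon=O(\eta/\kappa)\le1/2$. Inequality (3) with $k=(1+\varepsilon)/(1-\varepsilon)$ gives $\rho_t\le1/(1-\varepsilon^2)$.

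*Part 2.* Put $\Delta=c_0(\delta/m)^{1/3}$ for a small constant $c_0\le1$. In one instance all variances equal $1$. In a second instance, source 1 instead has

$$\log v_{1,u}=\max\big(\Delta-\delta(t-u),\,0\big)\qquad(u\le t),$$

and constant variance afterward. Both instances meet the stated constraints, and they agree on the first batch.

The Kullback–Leibler divergence between the errors before time $t$ is

$$O\Big(m\sum_{k\ge1}\max(\Delta-k\delta,0)^2\Big)=O(m\Delta^3/\delta).$$

For small $c_0$, Pinsker's inequality makes the total variation distance at most $1/2$. The two values of $p_{1,t}$ differ by at least $\Delta/8$. In one of the instances, therefore, $|a_{1,t}-p_{1,t}|\ge\Delta/16$ with probability at least $1/4$. Finally,

$$\rho_t-1=\sum_s\frac{(a_{s,t}-p_{s,t})^2}{p_{s,t}}\ge(a_{1,t}-p_{1,t})^2. \qquad ∎$$

To compare the two parts, suppose that $m\delta^2\le L$. Choose $g=(m\delta^2/L)^{1/3}$, $\gamma=1-g$, and a first batch of size $\lfloor m/g\rfloor$. Then $m/(2g)\le N_t\le m/g$, so (9) holds with $\eta=3(\delta L/m)^{1/3}$. Whenever this is at most $\kappa/C$, part 1 gives

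$$\rho_t\le1+O\big(\kappa^{-2}(\delta L/m)^{2/3}\big).$$

For fixed $\kappa\le1/7$, this matches part 2 up to a factor $O(L^{2/3})$. The tuning uses the drift bound $\delta$.

## 5. RELATED WORK

The streaming model, the decayed score and the reciprocal update come from Li et al. [1]. The function $\Phi$ in Theorem 4.4 is a population form of their objective. Closely related reciprocal updates appear in GTM [4] and CATD [2], and earlier in iterative filtering [6, 7]. CRH [3] uses a logarithmic weight normalized across sources, which lies outside the class of Theorem 4.7.

The qualitative danger of the loop is known. De Kerchove and Van Dooren [7] discuss multiple equilibria in iterative filtering. Rezvani et al. [8] show how colluding sensors can exploit the pole of the reciprocal weight. The inconsistency in Proposition 3.1 is an instance of the incidental-parameter problem of Neyman and Scott [11]. To our knowledge, the threshold $1/4$, the ratios $4/3$ and $4$, and their optimality over all residual rules are new.

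Guarantees exist for other estimators. Xiao et al. [9] and Meir et al. [10] prove consistency results for static truth discovery methods. Compton and Valiant [16] estimate a common mean under unknown, unequal variances, with rates comparable to the oracle's in two or more dimensions. For binary claims, Bonald and Combes [14] give a streaming algorithm, and Mazzetto et al. [15] track drifting accuracies without knowing the drift.

Recovering variances from linear moment equations goes back to Grubbs [12] and Rao [13], and step 2 of Algorithm 1 uses their idea. Our addition is the analysis with a capped, evolving reference aggregate. It gives a tracking bound in which the spread of the variances enters only through $\kappa$ and the burn-in.

## 6. CONCLUSIONS

For independent, unbiased Gaussian sources, judging each source by its distance from the current aggregate has an exact worst-case cost. Below a precision share of one quarter, reciprocal weighting tracks slowly evolving sources within a factor approaching $4/3$. Above that share, in the many-object limit, the worst-case factor is $4$ for fixed variances and unbounded under drift. No other residual rule avoids these limits. A capped reference aggregate with a moment correction does, as long as two sources do not hold almost all the precision.

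The analysis does not cover missing claims, biased or dependent sources, or the smoothing term of [1]. How each of these moves the threshold remains open.

## REFERENCES

[1] Y. Li, Q. Li, J. Gao, L. Su, B. Zhao, W. Fan, and J. Han. On the discovery of evolving truth. KDD, 2015.

[2] Q. Li et al. A confidence-aware approach for truth discovery on long-tail data. PVLDB, 2014.

[3] Q. Li et al. Resolving conflicts in heterogeneous data by truth discovery and source reliability estimation. SIGMOD, 2014.

[4] B. Zhao and J. Han. A probabilistic model for estimating real-valued truth from conflicting sources. QDB, 2012.

[5] Y. Li et al. A survey on truth discovery. arXiv:1505.02463, 2015.

[6] P. Laureti, L. Moret, Y.-C. Zhang, and Y.-K. Yu. Information filtering via iterative refinement. Europhysics Letters, 2006.

[7] C. de Kerchove and P. Van Dooren. Iterative filtering in reputation systems. SIAM Journal on Matrix Analysis and Applications, 2010.

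[8] M. Rezvani, A. Ignjatovic, E. Bertino, and S. Jha. Secure data aggregation technique for wireless sensor networks in the presence of collusion attacks. IEEE Transactions on Dependable and Secure Computing, 2015.

[9] H. Xiao et al. A truth discovery approach with theoretical guarantee. KDD, 2016.

[10] R. Meir et al. Frustratingly easy truth discovery. AAAI, 2023. arXiv:1905.00629.

[11] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. Econometrica, 1948.

[12] F. E. Grubbs. On estimating precision of measuring instruments and product variability. Journal of the American Statistical Association, 1948.

[13] C. R. Rao. Estimation of heteroscedastic variances in linear models. Journal of the American Statistical Association, 1970.

[14] T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.

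[15] A. Mazzetto, R. Esfandiarpoor, A. Singirikonda, E. Upfal, and S. Bach. An adaptive method for weak supervision with drifting data. AISTATS, 2025.

[16] S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. STOC, 2024. arXiv:2312.02417.
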